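\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tS}{\mathcal{S}}
\newcommand{\tR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dist}{\mathrm{dist}}

\title{Minimax Regret of Low-Rank Polynomial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many nonconcave bandit models, the action lies in the $d$-dimensional unit ball and the mean reward is a degree $p$ polynomial in $r$ unknown linear features of the action. For $p\ge3$, the optimal dependence of the regret on $d$ was known only under extra structure, such as an orthogonal decomposition. In this paper we show that regret $\tO(\sqrt{rd^pT})$ is achievable for every bounded reward of this form, with no dependence on gaps or condition numbers. We also show that the rank can be dropped from the bound when $r\le d^{1/16}$. In this range the minimax regret is $\min\{T,\sqrt{d^pT}\}$ up to logarithmic factors, the same as for rank one. This improves the earlier bounds even for orthogonal rewards.
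\end{abstract}

\section{Introduction}

Polynomial rewards are a basic model for bandit problems that are neither linear nor concave. A learner picks $T$ actions from the unit ball of $\R^d$, sees a noisy value of an unknown degree $p$ polynomial $f$ at each of them, and competes with the best action. In this paper we study \emph{low-rank} rewards
$$
f(x)=g(\langle u_1,x\rangle,\dots,\langle u_r,x\rangle),
$$
where both the polynomial $g$ and the vectors $u_i$ are unknown. Every network with polynomial activations and $r$ units in its first layer has this form. So does every multilinear reward given by a tensor of small Tucker rank.

A polynomial bandit is a linear bandit in dimension $O(d^p)$, and elimination over a net of the ball has regret $\tO(\sqrt{d^{p+1}T})$ \citep[Chapter 22]{ls}. Low rank does not improve the power of $d$ in the bounds based on eluder dimension \citep{rvr,huang}. For $p=2$, \citet{jun} conjectured that this power is necessary. However, \citet{lh} and \citet{huang} showed that adaptive exploration can save a factor $\sqrt d$.

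\citet{huang} asked for the optimal regret of low-rank polynomial bandits. For $p\ge3$ they proved a lower bound of order $\sqrt{d^pT}$. They also proved an upper bound $\tO(\sqrt{rd^pT})$ for rewards $\sum_{i\le r}\lambda_i\langle u_i,x\rangle^p$ with \emph{orthonormal} $u_i$, and $\tO(\sqrt{r^pd^pT})$ for the orthogonal multilinear analogue. \citet{raj} treated a single feature under a monotonicity condition on the link. Recent results on adversarial quadratic rewards \citep{bos} and on low-rank rewards with randomly drawn candidate actions \citep{lkl} concern different models. For general low-rank polynomials of degree $p\ge3$, we know of no earlier bound below $\sqrt{d^{p+1}T}$.

We close this gap. Our first result (Theorem~\ref{thm:general}) gives regret $\tO(\sqrt{rd^pT})$ for every bounded reward of rank $r$. The reward may be inhomogeneous, its features may be arbitrarily correlated or weak, and it may have a continuum of maximizers.

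Without orthogonality, the tensor power method need not find a global maximum. We instead learn the relevant subspace, using an idea from the analysis of Tucker decomposition by \citet{fg}. They split the residual tensor into blocks according to how many directions are \emph{missing} from the current factors. Standard methods handle the blocks with few missing directions. The other blocks cause high order saddle points, which they escape by sampling random vectors from the missing subspaces. In a bandit, the same splitting sorts the reward by its cost of exploration. The extra factor $\sqrt d$ comes entirely from the block in which all $p$ directions are missing. Moreover, one can explore the missing directions while playing only near-optimal actions.

One might expect to pay for each of the $r$ missing directions separately. Our second result (Theorem~\ref{thm:free}) shows that polylogarithmically many random samples lead to all of them. The regret becomes $\tO(\sqrt{(d^p+r^{16}d^{p-1})T})$, which matches the rank one lower bound for $r\le d^{1/16}$. Both results concern regret only. Our algorithms use exhaustive search and, unlike those of \citet{huang}, are not computationally efficient.

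\section{Preliminaries}

We fix $p\ge3$ and assume $d\ge2$ and $1\le r\le d$. Let $L=\log(2dT)$. Constants may depend on $p$, and $\tO(\cdot)$ hides a constant power of $L$. A guarantee holds \emph{with high probability} (w.h.p.) if, for any prescribed $C_0$, the constants can be chosen so that it fails with probability $O((dT)^{-C_0})$, conditionally on the history before the procedure is called. We use only polynomially many such guarantees, and all accuracy parameters lie between $(dT)^{-O(1)}$ and $1$.

\subsection{Tensor Notation}

We write $|x|$ for the Euclidean norm, $B$ for the unit ball of $\R^d$, and $P_E$ for the orthogonal projection onto a subspace $E$. A tensor $\tS$ of order $q$ is a multilinear form on $(\R^d)^q$. Its spectral norm is
$$
\|\tS\|=\max_{x_1,\dots,x_q\in B}|\tS(x_1,\dots,x_q)|.
$$
Fixing the first argument, or the first two, gives tensors $\tS[x]$ and $\tS[x,y]$ of lower order. The restriction $\tS|_E$ is the tensor $\tS(P_E\,\cdot,\dots,P_E\,\cdot)$. We say $\tS$ is \emph{supported on} $U$ if $\tS=\tS|_U$. It has \emph{rank at most $r$} if it is supported on a subspace of dimension at most $r$; for symmetric tensors this is the Tucker rank. If $\tS$ is supported on $U$, then so is $\tS[x]$, we have $\|\tS[x]\|\le\|\tS\|\,|P_Ux|$, and $\tS|_E$ is supported on $P_EU$.

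An \emph{oracle} for a function returns its value at a query point plus noise that is conditionally mean zero and $O(1)$-sub-Gaussian given the past. For a tensor, the queries are tuples of vectors in $B$.

\subsection{Bandit Problem}

Let $\cF$ be the set of polynomials $f$ of degree at most $p$ such that $|f|\le1$ on $B$ and $f(x)=f(P_Ux)$ for some subspace $U$ of dimension at most $r$. This set is compact, and its members are $p^2$-Lipschitz on $B$ \citep{kellogg}. The learner knows $p,r,d,T$. In round $t$ it plays $x_t\in B$ and observes $f(x_t)+\xi_t$, where $\xi_t$ is conditionally mean zero and $1$-sub-Gaussian. The minimax regret is
$$
\Reg(d,r,T)=\inf_{\text{learner}}\ \sup_{f\in\cF,\ \text{noise}}\ \E\sum_{t=1}^T\Big(\max_Bf-f(x_t)\Big).
$$

Our upper bounds also cover a multilinear reward $\tS(x_1,\dots,x_p)$ with actions in $B^p$, where $\|\tS\|\le1$ and every flattening of $\tS$ has rank at most $r$. Indeed, $p^{p/2}\tS(x_1,\dots,x_p)$ is a polynomial of rank at most $pr$ on the unit ball of $\R^{pd}$, with maximum $\|\tS\|$. To simulate an action in this ball, normalize each $x_i$ and then multiply the first by $p^{p/2}\prod_i|x_i|\le1$.

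The following rate is due to \citet{huang}. We include a proof for our normalization.

\begin{lemma}\label{lem:lower}
$\Reg(d,r,T)=\Omega(\min\{T,\sqrt{d^pT}\})$.
\end{lemma}
\begin{proof}
Take standard Gaussian noise and $f_\theta(x)=\lambda\langle\theta,x\rangle^p$, where $\theta$ is a uniform unit vector and $\lambda^2=\min\{1,d^p/(4(2p-1)!!\,T)\}$. Let $\mathbb P_\theta$ and $\mathbb P_0$ be the laws of the history under $f_\theta$ and under the zero reward. For $x\in B$ we have $\E_\theta\langle\theta,x\rangle^{2p}\le(2p-1)!!/d^p$, so $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ is at most $1/8$ on average. By Pinsker's inequality, the average total variation distance is at most $1/4$.

Averaged over $\theta$, the variable $Z=\frac1T\sum_t\langle\theta,x_t\rangle^2\in[0,1]$ has mean at most $1/d\le1/2$ under $\mathbb P_0$, and hence at most $3/4$ under $\mathbb P_\theta$. The regret is at least $\lambda T\,\E(1-Z)\ge\lambda T/4$.
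\end{proof}

\subsection{Nonadaptive Estimators}

We use two standard estimators.

\begin{lemma}\label{lem:standard}
Given an oracle for the unknown object, the following hold w.h.p.
\begin{enumerate}
\item[(a)] A tensor of order $q\le p$ can be estimated on a product of subspaces of dimensions $n_1,\dots,n_q$, with spectral error $e$, from $\tO(n_1\cdots n_q\max_in_i/e^2)$ queries.
\item[(b)] A function on a finite set $\cN$ that lies in a known linear space of dimension $D\le d^{O(1)}$ can be estimated with uniform error $e$ from $\tO(D\log(2|\cN|)/e^2)$ queries in $\cN$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), fix orthonormal bases and average $n$ queries of each entry. At a fixed tuple of unit vectors, the error is sub-Gaussian with variance proxy $O(1/n)$. The spectral norm is at most twice the maximum over a product of $1/(2q)$-nets, which has size $\exp(O(\max_in_i))$. A union bound gives the claim.

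For (b), represent the space by features $\psi(x)$, which we may assume span $\R^D$. By \citet{kw}, some distribution on $\cN$ has a second moment matrix $\Sigma$ with $\psi(x)^\top\Sigma^{-1}\psi(x)\le D$ for all $x\in\cN$. By the matrix Chernoff bound \citep{tropp}, for $n\ge CD\log(2D)$ there are $n$ points whose empirical second moment is at least $\Sigma/2$. Least squares on these points has variance proxy $O(D/n)$ at every $x\in\cN$, and we again take a union bound.
\end{proof}

\section{Regret for Arbitrary Rank}
\label{sec:general}

This section proves a bound that is optimal in $d$ and $T$ for every fixed rank.

\begin{theorem}\label{thm:general}
For every $p\ge3$ and $1\le r\le d$, we have $\Reg(d,r,T)=\tO(\sqrt{rd^pT})$.
\end{theorem}

The learner keeps a set $X\subseteq B$ of near-optimal actions and a subspace $H$ of small dimension. We say $X$ is \emph{determined by} $H$ if, for every $x\in B$, we have $x\in X$ exactly when $P_Hx\in X$. Such a set is also determined by every subspace containing $H$. Following \citet{fg}, we call the directions in $H^\perp$ missing. The proof has three steps.

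\medskip
\noindent{\bf Splitting the reward.} We write $f$ as a sum of blocks with $0,1,\dots,p$ missing directions. Each block can be queried without leaving $X$ (Section~\ref{sec:split}).

\medskip
\noindent{\bf Adding missing directions.} We add $r$ directions to $H$ so that the last block becomes negligible (Section~\ref{sec:add}). The other blocks lie in a space of dimension $\tO(rd^{p-1})$, where Lemma~\ref{lem:standard} is good enough.

\medskip
\noindent{\bf Removing extraneous directions.} We replace the estimate by a polynomial of rank $r$ before discarding any actions. The surviving set is then still determined by a small subspace (Section~\ref{sec:remove}).

\subsection{Splitting the Reward into Blocks}
\label{sec:split}

Let $X$ be nonempty, compact and determined by $H$. For $x=z+y$ with $z\in H$ and $y\in H^\perp$, Taylor's formula gives
$$
f(x)=\sum_{j=0}^pf^H_j(x),\qquad f_j^H(x)=\frac1{j!}\nabla^jf(z)(y,\dots,y).
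$$
For $z\in X\cap H$ define
$$
\rho(z)=\sqrt{1-|z|^2},\qquad \tS^H_{j,z}=\frac{\rho(z)^j}{j!}\,\nabla^jf(z)\big|_{H^\perp}.
$$
These tensors are symmetric and have rank at most $r$. Every $x\in X$ can be written as $z+\rho(z)w$ with $z\in X\cap H$ and $w\in B\cap H^\perp$, and then
\begin{equation}\label{eq:block}
f_j^H(x)=\tS^H_{j,z}(w,\dots,w).
\end{equation}

\begin{lemma}\label{lem:oracle}
We have $\|\tS^H_{j,z}\|=O(1)$. An oracle query to $\tS^H_{j,z}$, or to $f_j^H$ on $X$, can be simulated by playing $O(1)$ actions in $X$.
\end{lemma}
\begin{proof}
For $w\in B$ and $s\in[0,1]$, the action $z+s\rho(z)P_{H^\perp}w$ lies in $B$ and projects to $z$, so it lies in $X$. Its mean reward is $\sum_js^j\tS^H_{j,z}(w,\dots,w)$. Interpolation at $s=0,1/p,\dots,1$ expresses each coefficient as a fixed linear combination of $p+1$ mean rewards. For distinct arguments, use the polarization identity
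$$
\tS(w_1,\dots,w_j)=\frac{j^j}{2^jj!}\sum_{b\in\{\pm1\}^j}b_1\cdots b_j\,\tS(w_b,\dots,w_b),\qquad w_b=\frac1j\sum_ib_iw_i\in B.
$$
All coefficients are $O(1)$, which bounds both the norm and the noise.
\end{proof}

A single tensor controls the last block on all of $X$.

\begin{lemma}\label{lem:top}
Let $z_0$ maximize $\rho$ on $X\cap H$. If $\|\tS^H_{p,z_0}|_{V^\perp}\|\le e$ for a subspace $V$, then $|f_p^{H+V}|\le e$ on $X$.
\end{lemma}
\begin{proof}
For $x\in X$, the vector $y=P_{(H+V)^\perp}x$ satisfies $|y|\le\rho(P_Hx)\le\rho(z_0)$. Write $y=\rho(z_0)w$ with $w\in B\cap H^\perp\cap V^\perp$. Since $\nabla^pf$ is constant, $f_p^{H+V}(x)=\tS^H_{p,z_0}(w,\dots,w)$.
\end{proof}

\subsection{Adding Missing Directions}
\label{sec:add}

Applied to a whole tensor of order $q$, Lemma~\ref{lem:standard} uses $\tO(d^{q+1}/\epsilon^2)$ queries. We replace one factor $d$ by $r$. To do so, we examine the tensor on random subspaces of growing dimension, and use the directions found in each subspace to query the next. The use of early estimates to strengthen later signals follows \citet{lh} and \citet{huang}. Adaptive sampling of fibers also appears in tensor completion \citep{ks}.

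\begin{lemma}\label{lem:learn}
Let $\tS$ be a symmetric tensor of order $2\le q\le p$ and rank at most $r$. With $\tO(rd^q/\epsilon^2)$ oracle queries, one can find w.h.p.\ a subspace $V$ and a tensor $\widehat\tS$ such that
$$
\dim V\le r,\qquad\|\tS[x]\|\le\epsilon\ \text{ for all }x\in B\cap V^\perp,\qquad\|\widehat\tS-\tS\|\le\epsilon.
$$
\end{lemma}
\begin{proof}
Let $\tS$ be supported on $U$, with $\dim U\le r$. Set $\gamma=1/\log_2(2d)$ and $m_0=\min\{d,\lceil C(r+L)/\gamma^2\rceil\}$, so that $r\le m_0=\tO(r)$. Define
$$
a_0=0,\qquad a_{j+1}=(q-1)a_j+1,\qquad m_j=\min\{d,2^{a_j}m_0\},\qquad\mu_j=\sqrt{m_j/d}.
$$
Let $J$ be the first index $j\ge1$ with $m_j=d$. Both $J$ and $a_J$ are $O(\log d)$.

For $0\le j\le J$, draw a uniformly random subspace $W_j$ of dimension $m_j$. By the subspace form of the Johnson--Lindenstrauss lemma \citep{sarlos}, w.h.p.
$$
\mu_j|u|/(1+\gamma)\le|P_{W_j}u|\le(1+\gamma)\mu_j|u|\qquad\text{for all }u\in U.
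$$
Let $B_j$ be the ball of radius $(1+\gamma)/\mu_j$ in $W_j$. Passing to the adjoint map $P_U:W_j\to U$ gives
\begin{equation}\label{eq:embed}
B\cap U\ \subseteq\ P_UB_j\ \subseteq\ (1+\gamma)^2B.
\end{equation}

\medskip
\noindent{\bf The procedure.} Start with $V_0=W_0$. Given $V_j$, use Lemma~\ref{lem:standard}(a) to estimate $\tS$ on $W_{j+1}\times V_j^{q-1}$ with error $\tau_j=\epsilon'\mu_{j+1}\mu_j^{q-1}$, where $\epsilon'$ is chosen below. Choose $V_{j+1}\subseteq W_{j+1}$ of dimension at most $r$ to minimize the norm of the estimate on
$$
(W_{j+1}\cap V_{j+1}^\perp)\times V_j^{q-1}.
$$
For the candidate $P_{W_{j+1}}U$, the first factor is orthogonal to $U$, so $\tS$ vanishes on this product. The minimum is therefore at most $\tau_j$, and $\tS$ has norm at most $2\tau_j$ on the chosen product.

Since $\dim V_j\le m_0$, the number of queries in this step is, up to logarithms,
$$
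\frac{m_{j+1}^2m_0^{q-1}}{\tau_j^2}=\frac{d^q}{\epsilon'^2}\,m_{j+1}\Big(\frac{m_0}{m_j}\Big)^{q-1}\le\frac{2m_0d^q}{\epsilon'^2}.
$$

\medskip
\noindent{\bf The error.} Let $e_j=\max\{\|\tS[z]\|:z\in B_j\cap V_j^\perp\}$, so $e_0=0$. Take $z\in B_{j+1}\cap V_{j+1}^\perp$ and $x_2,\dots,x_q\in B$. By \eqref{eq:embed}, there are $w_i\in B_j$ with $P_Uw_i=P_Ux_i$. Put $y_i=P_{V_j}w_i\in B_j$. Then $\|\tS[x_i-y_i]\|=\|\tS[w_i-y_i]\|\le e_j$. We have
$$
\tS(z,x_2,\dots,x_q)=\tS(z,y_2,\dots,y_q)+\sum_{i=2}^q\tS(z,y_2,\dots,y_{i-1},x_i-y_i,x_{i+1},\dots,x_q).
$$
The first term is at most $2\tau_j|z|\prod_i|y_i|\le2(1+\gamma)^q\epsilon'$ in absolute value. In the other terms we may project $z$ and the $y_i$ onto $U$, after which they have norm at most $(1+\gamma)^2$. Thus
$$
e_{j+1}\le(1+\gamma)^{2q}\big((q-1)e_j+2\epsilon'\big).
$$
By induction, $e_J\le2\epsilon'a_J(1+\gamma)^{2qJ}=O(\epsilon'\log d)$. Choose $\epsilon'=\Theta(\epsilon/\log d)$ so that $e_J\le\epsilon/(2q)$.

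Since $W_J=\R^d$, the subspace $V=V_J$ has the required property. Projecting one argument at a time also gives $\|\tS-\tS|_V\|\le\epsilon/2$. Finally, we estimate $\tS|_V$ with error $\epsilon/2$, using $\tO(r^{q+1}/\epsilon^2)$ more queries.
\end{proof}

\subsection{Removing Extraneous Directions}
\label{sec:remove}

We now reduce regret to estimation. The input of a \emph{$K$-estimator} is an accuracy $e$, a nonempty compact set $X$ determined by a subspace $H$ of dimension $\tO(r)$, and a finite set $\cN\subseteq X$ with $\log|\cN|=\tO(d)$. The estimator plays $\tO(K/e^2)$ actions, all in $X$. It returns $\hat f$ such that w.h.p.\ $|\hat f-f|\le3e$ on $\cN$. Algorithm~\ref{alg:elim} combines it with phased elimination \citep{ls}, and stops whenever the horizon is reached.

\begin{algorithm}[h]
\begin{algorithmic}
\STATE Set $X=B$, $H=\{0\}$, $\epsilon=1$.
\WHILE{$\epsilon\ge\sqrt{K/T}$}
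\STATE Run the $K$-estimator with $e=\epsilon/8$ on a minimal $(e/p^2)$-net $\cN\subseteq X$, obtaining $\hat f$.
\STATE Choose $\tilde f\in\cF$ minimizing $\max_\cN|\tilde f-\hat f|$, and $\widetilde U$ of dimension at most $r$ with $\tilde f=\tilde f\circ P_{\widetilde U}$.
\STATE Set $X\leftarrow\{x\in X:\tilde f(x)\ge\max_X\tilde f-2\epsilon\}$, $H\leftarrow H+\widetilde U$, $\epsilon\leftarrow\epsilon/2$.
\ENDWHILE
\STATE Play any action of $X$ in the remaining rounds.
\end{algorithmic}
\caption{Elimination with low-rank refitting\label{alg:elim}}
\end{algorithm}

\begin{lemma}\label{lem:elim}
If a $K$-estimator exists for some $K\ge1$, then $\Reg(d,r,T)=\tO(\sqrt{KT})$.
\end{lemma}
\begin{proof}
We may assume $K\le T$. There are $O(L)$ phases, so $\dim H=O(rL)$. The set $X$ stays nonempty and compact. It also stays determined by $H$, because each new constraint depends only on $P_{\widetilde U}x$.

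Suppose all estimates succeed. Since $f$ is a candidate for $\tilde f$, we have $|\tilde f-f|\le6e$ on $\cN$. Both functions are $p^2$-Lipschitz, so $|\tilde f-f|\le8e=\epsilon$ on $X$. Hence the maximizers of $f$ are never discarded, and every action that survives the phase is $4\epsilon$-optimal.

A phase with parameter $\epsilon$ therefore plays only $8\epsilon$-optimal actions and has regret $\tO(K/\epsilon)$. These terms sum to $\tO(\sqrt{KT})$. The remaining rounds contribute at most $8T\sqrt{K/T}$, and the failure events contribute $O(1)$ in expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
By Lemma~\ref{lem:elim}, it is enough to give an $rd^p$-estimator. All queries are simulated within $X$ by Lemma~\ref{lem:oracle}. Apply Lemma~\ref{lem:learn} to $\tS^H_{p,z_0}$ with accuracy $e$, and let $H'=H+V$ and $h=\dim H'=\tO(r)$. By Lemma~\ref{lem:top}, $|f_p^{H'}|\le e$ on $X$.

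Use coordinates adapted to $H'\oplus H'^\perp$. A monomial of $\sum_{j\le p-i}f_j^{H'}$ is a product of $p$ factors, each equal to $1$ or to a coordinate. At least $i$ of the factors are $1$ or coordinates of $H'$. So this sum lies in a known space of dimension at most
\begin{equation}\label{eq:dim}
(h+1)^i(d+1)^{p-i}.
\end{equation}
Taking $i=1$, Lemma~\ref{lem:standard}(b) estimates $f-f_p^{H'}$ on $\cN$ with error $e$ from $\tO(rd^{p-1}\cdot d/e^2)$ queries. We return this estimate.
\end{proof}

\section{Removing the Dependence on the Rank}
\label{sec:free}

Lemma~\ref{lem:learn} spends about $d^p/\epsilon^2$ queries for each direction that it adds. In this section we show that this cost has to be paid only polylogarithmically many times.

\begin{theorem}\label{thm:free}
For every $p\ge3$ and $1\le r\le d$,
$$
\Reg(d,r,T)=\tO\Big(\sqrt{(d^p+r^{16}d^{p-1})\,T}\Big).
$$
In particular, if $r\le d^{1/16}$, then $\Reg(d,r,T)=\widetilde\Theta(\min\{T,\sqrt{d^pT}\})$ for every $T$.
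\end{theorem}

The proof relies on the following replacement for Lemma~\ref{lem:learn}.

\begin{lemma}\label{lem:main}
Let $\tS$ be a symmetric tensor of order $3\le q\le p$ and rank at most $r$, with a known bound $\|\tS\|\le(dT)^{O(1)}$. With $\tO((d^q+r^{15}d^{q-1})/\epsilon^2)$ oracle queries, one can find w.h.p.\ a subspace $V$ of dimension $\tO(r^5)$ such that $\|\tS|_{V^\perp}\|\le\epsilon$.
\end{lemma}

Once we hold a direction $v$, the tensor $\tS[v]$ has lower order and is cheaper to learn by a factor $d$. So we can afford to add every direction that interacts with those we already have (Section~\ref{sec:closed}). What remains is approximately a direct summand of the tensor, and we try to hit it with random samples (Section~\ref{sec:probe}). The difficulty is that the remaining summand depends on these samples. We resolve this by showing that every large summand nearly contains one of $2r$ vectors that are fixed in advance (Section~\ref{sec:witness}).

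In Sections~\ref{sec:closed}--\ref{sec:probe}, $\tR$ is a symmetric tensor of order $3\le q\le p$ with an oracle. It satisfies $\|\tR\|\le1$ and is supported on an unknown subspace $U$ of dimension at most $r$. Table~\ref{tab:par} collects the parameters.

\begin{table}[h]
\centering
\begin{tabular}{ccl}
Symbol & Value & Role\\
\hline
$k$ & $\lceil CL\rceil$ & number of repetitions\\
$\Lambda$ & $C\sqrt{rL}$ & bound on $|P_Uc|$ for a Gaussian vector $c$\\
$\kappa$ & $1/(64\Lambda)$ & correlation reached by a probe\\
$\nu$ & $\lceil\log_4(d/r)\rceil+4$ & number of power steps\\
$\eta$ & $1/(16\nu)$ & weight used to break ties in Lemma~\ref{lem:witness}\\
$\delta$ & $\kappa^2/(10^5p\nu\Lambda^2)$ & tolerance for closed subspaces; $1/\delta=\tO(r^2)$
\end{tabular}
\caption{Parameters of Section~\ref{sec:free}. Here $C$ is a sufficiently large constant.\label{tab:par}}
\end{table}

\subsection{Closed Subspaces}
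\label{sec:closed}

Call a subspace $V$ \emph{closed} if $\|\tR[v,w]\|\le\delta$ for all unit vectors $v\in V$ and $w\in V^\perp$. By symmetry, $V$ is closed exactly when $V^\perp$ is.

\begin{lemma}\label{lem:close}
Given $V_0$ of dimension $\tO(r^5)$, one can find w.h.p.\ a closed subspace $V\supseteq V_0$ with $\dim V\le\dim V_0+9r/\delta^2$, using $\tO(r^{15}d^{q-1})$ queries.
\end{lemma}
\begin{proof}
Let $D=\dim V_0+9r/\delta^2=\tO(r^5)$. Start from $V=V_0$ and maintain an orthonormal basis $(b_i)$ of $V$. For each $b_i$, use Lemma~\ref{lem:learn} to estimate $\tR[b_i]$ with error $\delta/(3\sqrt D)$. As long as $\dim V\le D$, linearity gives an estimate $\widehat\tR_v$ of $\tR[v]$ with error $\delta/3$ for every unit $v\in V$. While there are unit vectors $v\in V$ and $w\in V^\perp$ with $\|\widehat\tR_v[w]\|>2\delta/3$, append $w$ to the basis.

When this stops, $V$ is closed. Each appended vector satisfies $|P_Uw|\ge\|\tR[v,w]\|>\delta/3$. These vectors are orthonormal, so the sum of their values $|P_Uw|^2$ is at most $r$. Hence there are at most $9r/\delta^2$ of them. The number of queries is $\tO(D\cdot rd^{q-1}D/\delta^2)=\tO(r^{15}d^{q-1})$.
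\end{proof}

\subsection{Main Step: Few Witnesses for All Closed Subspaces}
\label{sec:witness}

A nondegenerate form of degree at least three has a unique decomposition into indecomposable direct summands \citep{harrison}. The next lemma is a quantitative statement in the same spirit. It needs $q\ge3$: for the identity matrix, every subspace is a summand.

\begin{lemma}\label{lem:witness}
Let $N$ be a seminorm on tensors of order $q-2$ supported on $U$, with $N(\cdot)\le\Lambda\|\cdot\|$, and let $s\ge1/32$. Let $\cE$ be a family of closed subspaces, each containing a unit vector $x$ with $N(\tR[x,x])\ge s$. Then there is a set of at most $2r$ unit vectors, called witnesses, such that:
\begin{enumerate}
\item each witness $v$ lies in some member of $\cE$ and has $N(\tR[v,v])\ge s-\eta$;
\item for each $E\in\cE$, some witness $v$ has $\dist(v,E)\le\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
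Define $\phi(x)=N(\tR[x,x])+\eta\|\tR[x,x]\|$, which is homogeneous of degree two. For $E\in\cE$, let $v_E$ maximize $\phi$ over the unit vectors of $E$. Then $\phi(v_E)\ge s$ and $N(\tR[v_E,v_E])\ge s-\eta$. We claim that
\begin{equation}\label{eq:dich}
\dist(v_E,F)\le\kappa\quad\text{or}\quad\dist(v_E,F^\perp)\le\kappa\qquad\text{for every closed subspace }F.
\end{equation}

\medskip
\noindent{\bf Splitting the maximizer.} Write $v=v_E$, $P=P_E$, $Q=P_F$, $\bar P=I-P$ and $\bar Q=I-Q$. For arguments in $B$, closedness of $E$ gives
\begin{equation}\label{eq:move}
|\tR(Px,y,\dots)-\tR(x,Py,\dots)|\le\delta\big(|Px||\bar Py|+|\bar Px||Py|\big)\le\delta.
\end{equation}
By symmetry, we may move $P$ between any two arguments at a cost of $\delta$.

Let $v'=PQv$ and $v''=P\bar Qv$. Both lie in $E$, and their sum is $v$. Let $z\in B$. In $\tR(v',v'',z,\dots)$, move $P$ from the first argument to the second, and then from the second to the third. The result is $\tR(Qv,\bar Qv,Pz,\dots)$, which is at most $\delta$ in absolute value because $F$ is closed. Hence
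\begin{equation}\label{eq:cross}
\|\tR[v',v'']\|\le3\delta.
\end{equation}
Similarly, moving $P$ from the first argument to the second, and using closedness of $F$ in the first and third arguments, gives
\begin{equation}\label{eq:side}
|\tR(v',v',\bar Qz,\dots)|\le2\delta,\qquad|\tR(v'',v'',Qz,\dots)|\le2\delta.
\end{equation}

Set $n'=\|\tR[v',v']\|$ and $n''=\|\tR[v'',v'']\|$, and expand
$$
\tR[v,v]=\tR[v',v']+\tR[v'',v'']+2\tR[v',v''].
$$
By \eqref{eq:cross} and \eqref{eq:side}, we have $|\tR(v,v,z,\dots)|\le n'|Qz|+n''|\bar Qz|+10\delta$. Therefore
$$
\|\tR[v,v]\|\le\sqrt{n'^2+n''^2}+10\delta\le n'+n''-\tfrac12\min\{n',n''\}+10\delta.
$$
By \eqref{eq:cross}, we also have $N(\tR[v,v])\le N(\tR[v',v'])+N(\tR[v'',v''])+6\Lambda\delta$. Together these give
\begin{equation}\label{eq:phi}
\phi(v)\le\phi(v')+\phi(v'')-\tfrac\eta2\min\{n',n''\}+16\Lambda\delta.
\end{equation}

\medskip
\noindent{\bf One part is negligible.} Since $v$ is a maximizer in $E$, we have $\phi(v')\le|Qv|^2\phi(v)$ and $\phi(v'')\le|\bar Qv|^2\phi(v)$. So $\phi(v')+\phi(v'')\le\phi(v)$, and \eqref{eq:phi} implies
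$$
\min\{n',n''\}\le\beta:=32\Lambda\delta/\eta.
$$
Suppose $n''\le\beta$. Then $\phi(v'')\le2\Lambda\beta$, and \eqref{eq:phi} gives $\phi(v)\le|Qv|^2\phi(v)+2\Lambda\beta+16\Lambda\delta$. It follows that
$$
\dist(v,F)^2=|\bar Qv|^2\le\frac{80\Lambda^2\delta}{\eta s}\le40960\,\nu\Lambda^2\delta\le\kappa^2.
$$
In the same way, $n'\le\beta$ implies $\dist(v,F^\perp)\le\kappa$. This proves \eqref{eq:dich}.

The subspace $F=U$ is closed. For this choice $\tR[\bar Qv]=0$, so \eqref{eq:move} gives $n''\le\delta\le\beta$. Thus we also have $\dist(v_E,U)\le\kappa$.

\medskip
\noindent{\bf Choosing the witnesses.} Suppose $m$ of the vectors $v_E$ have pairwise inner products at most $\kappa$ in absolute value. The Gram matrix $G$ of their projections onto $U$ has rank at most $r$. Its diagonal entries lie in $[1-\kappa^2,1]$, and its other entries are at most $2\kappa$ in absolute value. So
$$
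m^2(1-\kappa^2)^2\le(\operatorname{tr}G)^2\le r\|G\|_F^2\le r(m+4m^2\kappa^2).
$$
Since $\kappa^2\le1/(16r)$, this gives $m\le2r$.

Take a maximal such set as the witnesses. For any $E\in\cE$, maximality gives a witness $v$ with $|\langle v,v_E\rangle|>\kappa$, and hence $\dist(v,E^\perp)>\kappa$. Applying \eqref{eq:dich} to the witness $v$ and the closed subspace $E$ gives $\dist(v,E)\le\kappa$.
\end{proof}

\subsection{Sampling Missing Directions}
\label{sec:probe}

A uniform unit vector has correlation about $1/\sqrt d$ with a witness. We raise this to $\kappa$ with a truncated form of the noisy power method \citep{hp,huang}. We call the output a \emph{probe}.

\begin{lemma}\label{lem:probe}
Let $A$ be a symmetric matrix of rank at most $r$ with $\|A\|\le1$. With $\tO(d^2)$ oracle queries to $A$, one can produce a unit vector $a$ such that $\Pr[|\langle a,v\rangle|>\kappa]\ge1/2$ for every fixed unit vector $v$ with $|v^\top Av|\ge1-2/\nu$.
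\end{lemma}
\begin{proof}
Draw $y_0$ from the Gaussian distribution with mean zero and covariance $I/d$. For $0\le i<\nu$, estimate each coordinate of $2Ay_i$ from $O(1+d|y_i|^2)$ queries at $y_i/|y_i|$ and the corresponding basis vector. This gives
$$
y_{i+1}=2Ay_i+\zeta_i,
$$
where $\zeta_i$ is conditionally sub-Gaussian with variance proxy $\alpha^2/d$ in every unit direction, for $\alpha=1/500$. Unrolling the recursion,
$$
y_i=(2A)^iy_0+\sum_{l<i}(2A)^{i-1-l}\zeta_l.
$$

With probability at least $0.9$, the vectors $y_0$ and $\zeta_l$ all have norm $O(\sqrt L)$, and their projections onto the range of $A$ have norm $O(\sqrt{rL/d})$. Since $16\sqrt{d/r}\le2^\nu\le32\sqrt{d/r}$, all $y_i$ then have norm $O(\sqrt L)$. We return $a=y_\nu/|y_\nu|$. If the bound on some $|y_i|$ fails, or if $y_\nu=0$, we stop and return an arbitrary unit vector. The number of queries is $\tO(d^2)$.

It remains to bound $\langle v,y_\nu\rangle$ for the recursion run without stopping. By Jensen's inequality, $|A^\nu v|\ge|v^\top Av|^\nu\ge(1-2/\nu)^\nu\ge1/16$. So $\langle v,(2A)^\nu y_0\rangle$ is a centered Gaussian with standard deviation at least
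$$
\omega:=2^\nu/(16\sqrt d)\ge1/\sqrt r.
$$
Its absolute value is at least $\omega/4$ with probability at least $0.8$. The rest of $\langle v,y_\nu\rangle$ is a martingale sum with second moment at most $\alpha^24^\nu/d=256\alpha^2\omega^2$. It exceeds $\omega/8$ in absolute value with probability at most $0.1$. Hence, with probability at least $0.6$, we have $|\langle a,v\rangle|=\Omega(1/\sqrt{rL})$. This exceeds $\kappa$ when $C$ is large.
\end{proof}

For a tensor of order three, we can now make a matrix slice small using only $\tO(1)$ probes, although the slice may have $r$ large eigenvalues.

\begin{lemma}\label{lem:slice}
Let $q=3$, and let $c$ be a known vector with $|c|=\tO(\sqrt d)$ and $|P_Uc|\le\Lambda$. With $\tO(d^3+r^{15}d^2)$ queries to $\tR$, one can find w.h.p.\ a subspace $V$ of dimension $\tO(r^5)$ such that $\|\tR[c]|_{V^\perp}\|\le1/16$.
\end{lemma}
\begin{proof}
Let $M=\tR[c]$. Start with $V=\{0\}$ and $\sigma=\Lambda$. While $\sigma>1/16$, perform the following round.
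\begin{enumerate}
\item Generate $k$ probes for $A=M|_{V^\perp}/\sigma$ by Lemma~\ref{lem:probe}.
\item Add the probes to $V$, and enlarge the result to a closed subspace by Lemma~\ref{lem:close}.
\item Replace $\sigma$ by $(1-1/\nu)\sigma$.
\end{enumerate}
There are $O(\nu\log(16\Lambda))=\tO(1)$ rounds. A query to $A$ is simulated by $\tO(d)$ queries to $\tR$ with first argument $c/|c|$. This gives the stated dimension and query bounds.

We show that $\|M|_{V^\perp}\|\le\sigma$ holds after each round. It holds initially because $\|M\|\le|P_Uc|$. Condition on the history before a round, and let $E_0=V^\perp$. Let $\cE$ consist of all closed $E\subseteq E_0$ with $\|M|_E\|\ge s$, where $s=(1-1/\nu)\sigma\ge1/32$. Apply Lemma~\ref{lem:witness} with $N(u)=|\langle u,c\rangle|$, so that $N(\tR[x,x])=|x^\top Mx|$.

The witnesses are fixed before the probes are drawn. Each witness $v$ lies in $E_0$ and satisfies $|v^\top Av|\ge(s-\eta)/\sigma\ge1-2/\nu$. By Lemma~\ref{lem:probe}, with probability at least $1-2r\cdot2^{-k}$, each witness has correlation greater than $\kappa$ with some probe. The new complement $E=V^\perp$ is orthogonal to all the probes, so every witness is at distance greater than $\kappa$ from $E$. Thus $E\notin\cE$. Since $E$ is closed and contained in $E_0$, we conclude that $\|M|_E\|<(1-1/\nu)\sigma$.
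\end{proof}

\subsection{Algorithm Description and Proof of Theorem~\ref{thm:free}}

Algorithm~\ref{alg:halve} halves the norm of the block in which all directions are missing. As in \citet{fg}, the block is detected by contracting it with random vectors and using anti-concentration. Lemma~\ref{lem:witness} lets the same $k$ random vectors serve every closed subspace at once.

\begin{algorithm}[h]
\begin{algorithmic}
\REQUIRE an oracle for a symmetric tensor $\tR$ of order $q\ge3$, with rank at most $r$ and $\|\tR\|\le1$
\STATE Draw independent standard Gaussian vectors $c_1,\dots,c_k\in\R^d$.
\FOR{$i=1,\dots,k$}
\STATE Find $V_i$ with $\|\tR[c_i]|_{V_i^\perp}\|\le1/16$. Use Lemma~\ref{lem:slice} if $q=3$, and Lemma~\ref{lem:main} for order $q-1$ otherwise.
\ENDFOR
\STATE Return a closed subspace $V\supseteq V_1+\dots+V_k$, found by Lemma~\ref{lem:close}.
\end{algorithmic}
\caption{Halving the missing block\label{alg:halve}}
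\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We use induction on $q$, and first analyze Algorithm~\ref{alg:halve}. W.h.p.\ we have $|c_i|=\tO(\sqrt d)$ and $|P_Uc_i|\le\Lambda$ for all $i$. Then $\tR[c_i]$ has norm at most $\Lambda$ and rank at most $r$, and a query to it costs $\tO(d)$ queries to $\tR$. By Lemma~\ref{lem:slice} or the induction hypothesis, together with Lemma~\ref{lem:close}, the algorithm makes $\tO(d^q+r^{15}d^{q-1})$ queries and $\dim V=\tO(r^5)$.

We claim that $\|\tR|_{V^\perp}\|\le1/2$ w.h.p. Let $\cE$ be the family of all closed $E$ with $\|\tR|_E\|>1/2$. Each such $E$ contains a unit vector $x$ with $\|\tR[x,x]\|\ge1/2$. To see this, fix the last $q-2$ arguments at a maximizing tuple and take a leading eigenvector of the resulting symmetric matrix on $E$.

Apply Lemma~\ref{lem:witness} with $N=\|\cdot\|$ and $s=1/2$. For each witness $v$, fix unit vectors $z_1,\dots,z_{q-3}$ such that the linear form $\tR(\cdot,v,v,z_1,\dots,z_{q-3})$ has norm at least $1/4$. These choices do not depend on the $c_i$. A standard Gaussian has absolute value at least $1/2$ with probability greater than $1/2$. So w.h.p.\ every witness has an index $i$ with
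\begin{equation}\label{eq:hit}
|\tR(c_i,v,v,z_1,\dots,z_{q-3})|\ge1/8.
\end{equation}

Suppose $E=V^\perp$ belongs to $\cE$, and take a witness with $\dist(v,E)\le\kappa$. Replacing both copies of $v$ by $P_Ev$ changes the left side of \eqref{eq:hit} by at most $2\Lambda\kappa=1/32$. After that, replacing each $z_l$ by $P_Ez_l$ changes it by at most $\Lambda\delta$, because $E$ is closed and $c_i$ enters only through $P_Uc_i$. Hence
$$
\|\tR[c_i]|_E\|\ge\tfrac18-\tfrac1{32}-p\Lambda\delta>\tfrac1{16}.
$$
This contradicts $E\subseteq V_i^\perp$, and the claim follows.

Now start from $V=\{0\}$ and the known bound $\lambda\ge\|\tS\|$. While $\lambda>\epsilon$, run Algorithm~\ref{alg:halve} on $\tR=\tS|_{V^\perp}/\lambda$, add its output to $V$, and halve $\lambda$. By the claim, this preserves $\|\tS|_{V^\perp}\|\le\lambda$. There are $O(L)$ iterations, and a query to $\tR$ costs $\lceil\lambda^{-2}\rceil=O(\epsilon^{-2})$ queries to $\tS$. This proves the lemma for order $q$.
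\end{proof}

We can now assemble the estimator.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We give a $K$-estimator for $K=d^p+r^{16}d^{p-1}$. All queries are again simulated within $X$ by Lemma~\ref{lem:oracle}.

\medskip
\noindent{\bf $p$ missing directions.} Apply Lemma~\ref{lem:main} to $\tS^H_{p,z_0}$ with accuracy $e$. Let $H'=H+V$ and $h=\dim H'=\tO(r^5)$. By Lemma~\ref{lem:top}, $|f_p^{H'}|\le e$ on $X$. This takes $\tO((d^p+r^{15}d^{p-1})/e^2)$ actions.

\medskip
\noindent{\bf $p-1$ missing directions.} Since $\nabla^{p-1}f$ is affine, the tensor $\tS^{H'}_{p-1,z}$ is a linear function of the known vector
$$
\psi(z)=\rho(z)^{p-1}(1,z)\in\R\oplus H',\qquad z\in X\cap H'.
$$
Let $m\le h+1$ be the dimension of the span of these vectors. Choose $z_1,\dots,z_m$ so that the $\psi(z_i)$ span a parallelepiped of maximum volume; this is a barycentric spanner \citep{ak}. By Cramer's rule, $\psi(z)=\sum_i\alpha_i(z)\psi(z_i)$ with known coefficients $|\alpha_i(z)|\le1$.

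Use Lemma~\ref{lem:learn} to estimate each $\tS^{H'}_{p-1,z_i}$ with error $e/m$. By linearity and \eqref{eq:block}, this estimates $f_{p-1}^{H'}$ on all of $X$ with error $e$. It takes $\tO(m^3rd^{p-1}/e^2)=\tO(r^{16}d^{p-1}/e^2)$ actions.

\medskip
\noindent{\bf At most $p-2$ missing directions.} By \eqref{eq:dim} with $i=2$ and Lemma~\ref{lem:standard}(b), we can estimate $\sum_{j\le p-2}f_j^{H'}$ on $\cN$ with error $e$ from $\tO(r^{10}d^{p-1}/e^2)$ actions.

\medskip
The sum of the last two estimates is within $3e$ of $f$ on $\cN$. Lemma~\ref{lem:elim} gives the upper bound. When $r\le d^{1/16}$ we have $K\le2d^p$. Since the regret never exceeds $2T$, the upper bound then matches Lemma~\ref{lem:lower}.
\end{proof}

\section{Conclusion}

We determined the minimax regret of polynomial bandits on the unit ball, up to logarithmic factors, for every fixed degree $p\ge3$ and every rank $r\le d^{1/16}$. For larger ranks, our upper bound is within a factor $\tO(\sqrt r)$ of the lower bound. We did not optimize the exponent $1/16$, and we do not know the largest rank for which $\sqrt{d^pT}$ remains the right rate. It is also open whether these regret bounds can be attained in polynomial time for fixed $r$ and $p$.

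\begin{thebibliography}{99}

\bibitem[Awerbuch and Kleinberg(2008)]{ak}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74, 2008.

\bibitem[Blanchard et~al.(2026)]{bos}
M.~Blanchard, D.~Ostrovskii, and A.~Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.

\bibitem[Frandsen and Ge(2020)]{fg}
A.~Frandsen and R.~Ge. Optimization landscape of Tucker decomposition. arXiv preprint, June 2020.

\bibitem[Hardt and Price(2014)]{hp}
M.~Hardt and E.~Price. The noisy power method: A meta algorithm with applications. In \emph{NeurIPS}, 2014.

\bibitem[Harrison(1975)]{harrison}
D.~K. Harrison. A Grothendieck ring of higher degree forms. \emph{Journal of Algebra}, 35, 1975.

\bibitem[Huang et~al.(2021)]{huang}
B.~Huang, K.~Huang, S.~M. Kakade, J.~D. Lee, Q.~Lei, R.~Wang, and J.~Yang. Optimal gradient-based algorithms for non-concave bandit optimization. In \emph{NeurIPS}, 2021. arXiv:2107.04518.

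\bibitem[Jun et~al.(2019)]{jun}
K.-S. Jun, R.~Willett, S.~Wright, and R.~Nowak. Bilinear bandits with low-rank structure. In \emph{ICML}, 2019.

\bibitem[Kellogg(1928)]{kellogg}
O.~D. Kellogg. On bounded polynomials in several variables. \emph{Mathematische Zeitschrift}, 27, 1928.

\bibitem[Kiefer and Wolfowitz(1960)]{kw}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

\bibitem[Krishnamurthy and Singh(2013)]{ks}
A.~Krishnamurthy and A.~Singh. Low-rank matrix and tensor completion via adaptive sampling. In \emph{NeurIPS}, 2013.

\bibitem[Lattimore and Hao(2021)]{lh}
T.~Lattimore and B.~Hao. Bandit phase retrieval. In \emph{NeurIPS}, 2021. arXiv:2106.01660.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Liu et~al.(2026)]{lkl}
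Z.~Liu, Y.~Kang, and T.~C.~M. Lee. Low-rank single-index bandits with unknown links: From matrices to tensors. arXiv:2609.33025, 2026.

\bibitem[Rajaraman et~al.(2023)]{raj}
N.~Rajaraman, Y.~Han, J.~Jiao, and K.~Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.

\bibitem[Russo and Van~Roy(2013)]{rvr}
D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.

\bibitem[Sarl\'os(2006)]{sarlos}
T.~Sarl\'os. Improved approximation algorithms for large matrices via random projections. In \emph{FOCS}, 2006.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

\end{thebibliography}

\end{document}
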